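# Detecting Customer Trends under Hidden Demand Factors: A Sharp Threshold for Poisson Purchase Counts

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** Customers who buy early may be influencing others, or they may only be quick to follow a fashion that the retailer does not observe. We ask how much hidden variation in demand can be present while transaction data still separate these explanations at the usual statistical rate.

**Academic / Practical Relevance:** Baardman et al. (2023) estimate a customer trend network from transactions and target promotions on it. Their guarantee assumes a valid lagged instrument and a consistent base demand model. A single hidden measure of item popularity can make their estimator inconsistent.

**Methodology:** We study the Poisson count version of their model with known memory. There are $m$ independent and identically distributed items, each sold to $n$ customer groups over $T$ periods, with $n$ and $T$ fixed. Base demand is bounded above and away from zero and does not react to purchases. It is an unknown linear or bounded-degree polynomial function of $k$ hidden factors with an unknown distribution.

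**Results:** The threshold is $k=nT$. If $k\le nT-1$, the network can be estimated locally uniformly at rate $m^{-1/2}$. This holds for every network, almost every factor map, and every factor distribution whose support has an interior point. If $k\ge nT$, the minimax error on every open set of models is at least a negative power of $\log m$. For $n\ge2$, the global minimax error then has order $\log\log m/\log m$. For linear factors that satisfy rank conditions, a two-stage instrumental variables algorithm attains $m^{-1/2}$ using only linear algebra.

**Managerial Implications:** Under these conditions, a retailer can measure influence without explaining base demand and without an outside instrument. If the direct lift of a promotion is known, the revenue lost to estimation obeys the same upper bounds, and the $\log\log m/\log m$ bound is tight.

*Key words:* Retail Operations, Demand Modeling, Latent Factors, Instrumental Variables, Minimax Estimation, Promotion Targeting

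## 1. Introduction

A targeted promotion is worth more when the purchases that it generates lead to further purchases. Baardman et al. (2023) built a promotion planning tool on this idea. In their model, the demand of a customer group is a base demand plus a linear effect of recent purchases by all groups. The coefficients form a network, which they estimate without social data.

The value of such a tool depends on whether the network is causal. Suppose that an item sells in one town and two weeks later in another. A promotion in the first town creates additional sales in the second if the second town copies the first. It creates none if both towns follow the same fashion with different delays. Baardman et al. address this problem by using older purchases as instruments. However, older purchases also carry information about any persistent fashion that the base model omits.

In this paper, base demand is unobserved and differs from item to item. Each item has $nT$ base demands, one per group and period, and these are generated by $k$ hidden factors. Because the network has $n^2$ unknown entries, one might expect that many restrictions on base demand are needed to estimate it well. We show that, for Poisson counts, one restriction is generically enough. The retailer does not need to know what that restriction is.

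### 1.1. Contributions

All results concern the model of Section 2.1: Poisson counts, independent and identically distributed items, known memory, and bounded exogenous base demand.

1. *A sharp threshold in the number of hidden factors.*
   - (a) *Parametric rate up to $nT-1$ factors.* For every network, almost every linear or polynomial factor map, and every factor distribution whose support has an interior point, a minimum distance estimator has error $O(m^{-1/2})$ locally uniformly (Theorem 1). The network may be dense or empty. The factors need not be independent, stationary, or smooth in time. For linear factors, Proposition 1 replaces "almost every" by explicit conditions.
   - (b) *Logarithmic rate at $nT$ factors.* With one more factor, the network is still identified, but no polynomial rate holds uniformly on any open set of models. For $n\ge2$, the global minimax rate is exactly $\log\log m/\log m$ (Theorem 2).

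2. *Instruments built from transactions.* For linear factors, we give an estimator that needs one eigendecomposition and $n$ least squares fits. It is asymptotically normal under rank conditions that hold generically when $n+1\le k\le nT-1$ (Theorem 3).

3. *Consequences for targeting.* When direct promotion lifts are known, we bound the revenue lost by planning with the estimated network (Corollary 1).

### 1.2. Literature Review

The difficulty of separating contagion from heterogeneity goes back at least to Feller (1943). Manski (1993) and Shalizi and Thomas (2011) show that the two can be indistinguishable in social data. De Paula et al. (2025) identify an unknown network from panel data in a linear social interactions model.

One stream of work recovers dynamic networks by restricting the hidden process. Jalali and Sanghavi (2012) combine a sparse network with a few pervasive hidden series. Geiger et al. (2015) require the observed and hidden series to form a joint vector autoregression, and obtain uniqueness from independent non-Gaussian noise. For Hawkes processes, Jin and Huang (2026) use path conditions on a hidden network. Mossel and Sridhar (2026) recover a sparse graph under smooth deterministic baselines, using events that are close in time. Closest to our question, Jung and Lee (2026) show that delayed responses to a common signal can match the first two moments of true excitation. They use third cumulants to obtain generic local identification with one common signal and two or three streams. These settings are not nested with ours, which relies on replication across items. To our knowledge, none of this work determines the largest hidden dimension that permits parametric estimation.

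A second stream concerns panels. Poisson network autoregressions are studied by Armillotta and Fokianos (2024). Blundell et al. (2002) treat linear feedback in counts with a single time-invariant hidden effect. Eliminating factors through linear relations is the quasi-differencing idea of Holtz-Eakin et al. (1988) and Ahn et al. (2013). Bonhomme (2012) gives a general method for finding moments that do not depend on the hidden distribution. Our upper bounds follow this line of thought. Their new content is that such moments determine the whole network when as little as one unknown relation holds.

Algorithm 2 borrows the use of higher moments as instruments (Lewbel 1997) and of idiosyncratic noise as an instrument (Gabaix and Koijen 2024). Our lower bounds use Le Cam's two-point method with moment matching, as Wu and Yang (2016) do for Poisson mixtures.

## 2. Customer Trend Demand Model with Hidden Factors

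### 2.1. Model Formulation

There are $n$ customer groups and $T\ge2$ periods, counted from the launch of an item. A *cell* is a pair $u=(c,t)$, so there are $d=nT$ cells. Each item has an unobserved base demand vector $q\in\mathbb R^d$ with distribution $\mu$. Given $q$ and all earlier purchases, the counts $Y_{ct}$ of period $t$ are independent Poisson variables with means

$$\Lambda_{ct}=q_{ct}+\sum_{c'=1}^n p_{c'c}\sum_{t'=t-M}^{t-1}Y_{c't'}. \tag{1}$$

The memory $M\ge1$ is known, and $Y_{ct}=0$ for $t\le0$. The matrix $P=(p_{c'c})$ is the customer trend network. We write $\Lambda=q+A^\top Y$, where $A=A(P)$ has entries

$$A_{(c',t'),(c,t)}=p_{c'c}\,\mathbb 1\{1\le t-t'\le M\}.$$

For a vector indexed by cells, a single subscript $t$ denotes its block for period $t$.

Equation (1) is the demand equation of Baardman et al. (2023), expressed in purchases per group. The Poisson distribution is our additional assumption. It is the limit for large groups in which each customer buys rarely.

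Fix $\bar p>0$ and $0<\underline q<\bar q$. Let $\mathcal M$ be the set of pairs $(P,\mu)$ with $P\in[0,\bar p]^{n\times n}$ and $\mu$ supported on the box $[\underline q,\bar q]^d$. With weak convergence for $\mu$, this is a compact metrizable space. The retailer observes $m$ independent copies of $Y$, whose probability mass function we denote by $\nu_{P,\mu}$. For a matrix, $\|\cdot\|$ is the largest absolute entry.

Let $\mathcal M_{k,D}\subseteq\mathcal M$ consist of the models in which

$$q=\phi(U),\qquad U\in\mathbb R^k,$$

for some polynomial map $\phi$ of degree at most $D$. Both $\phi$ and the distribution of $U$ are unknown. The case $D=1$ is a linear factor model with an intercept. A fashion that takes a new value in each period counts as $T$ factors. If $k\ge d$, then $\mathcal M_{k,D}=\mathcal M$.

One factor can already invalidate the lagged instrument. Let $n=1$, $P=0$, and $q_t=U$ for all $t$, and fit base demand by its mean. The instrument $Y_{t-M-1}$ then gives an estimate that converges to $\operatorname{Var}(U)/(M\,\mathbb EU^2)$. This limit is positive whenever popularity varies, although no customer influences another.

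### 2.2. Minimum-Distance Algorithm

Our first estimator fits the whole distribution of purchases.

**ALGORITHM 1. (Minimum-Distance)**

1. Compute the empirical distribution $\hat\nu$ of the $m$ count vectors. Let $e_k=\inf_{\mathcal M_{k,D}}\|\hat\nu-\nu_{P,\mu}\|_1$.
2. If $k$ is not given, select the smallest $k\ge1$ with $e_k\le m^{-1/4}$, or $k=d$ if there is none.
3. Return the network $\hat P$ of a model in $\mathcal M_{k,D}$ whose distance from $\hat\nu$ is at most $e_k+1/m$.

Its accuracy depends on the following property.

**DEFINITION 1 (STABILITY).** A model $(P,\mu)\in\mathcal M_{k,D}$ is *stable* if it has a neighborhood $\mathcal O$ in $\mathcal M_{k,D}$ and a constant $C$ such that

$$\|P_1-P_2\|\le C\,\|\nu_{P_1,\mu_1}-\nu_{P_2,\mu_2}\|_1 \tag{2}$$

for all $(P_1,\mu_1)\in\mathcal O$ and all $(P_2,\mu_2)\in\mathcal M_{k,D}$.

The competing model in (2) may use any factor map and any factor distribution.

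**2.2.1. The Threshold.** The next two theorems are our main result.

**THEOREM 1.** *Let $1\le k\le nT-1$ and $D\ge1$, and fix any $P\in[0,\bar p]^{n\times n}$. The following holds for Lebesgue-almost every coefficient vector of $\phi$. If the support of $U$ has an interior point and $\phi(U)$ lies in the box, then $(P,\mu)$ is stable, where $\mu$ is the distribution of $\phi(U)$. Moreover, on some neighborhood $\mathcal O$ of $(P,\mu)$ in $\mathcal M_{k,D}$, Algorithm 1 satisfies*

$$\sup_{(P_1,\mu_1)\in\mathcal O}\mathbb E\|\hat P-P_1\|\le Cm^{-1/2},$$

*whether $k$ is given or selected. If $k$ is given and the data instead follow a distribution within $\ell_1$ distance $\eta$ of $\nu_{P_1,\mu_1}$, the bound is $C(m^{-1/2}+\eta)$.*

**THEOREM 2.** *Let $k\ge nT$, so that $\mathcal M_{k,D}=\mathcal M$.*

*(a) For every nonempty open $\mathcal O\subseteq\mathcal M$ there is a $c>0$ such that, for all large $m$,*

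$$\inf_{\hat P}\sup_{(P,\mu)\in\mathcal O}\mathbb E\|\hat P-P\|\ge c(\log m)^{-2T}.$$

*(b) If $n\ge2$, then*

$$\inf_{\hat P}\sup_{(P,\mu)\in\mathcal M}\mathbb E\|\hat P-P\|=\Theta\left(\frac{\log\log m}{\log m}\right).$$

The proofs are in Appendices A.3 and A.4. Both start from the fact that a small change in the network has the same effect on purchases as a certain differential operator applied to $\mu$. If $\mu$ fills the box, reweighting $\mu$ can cancel this effect on a large number of moments. If $\mu$ lies on a generic surface of lower dimension, the operator acts across the surface. Neither reweighting $\mu$ nor moving the surface can then cancel it.

The last sentence of Theorem 1 covers individual purchase decisions. Suppose that group $c$ has $N_c\ge N$ members, who buy independently with probability $\min\{1,\Lambda_{ct}/N_c\}$. Applying the Poisson approximation of Le Cam (1960) cell by cell gives $\eta\le2\sum_u\mathbb E\Lambda_u^2/N$. The error is therefore $O(m^{-1/2}+N^{-1})$.

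**2.2.2. Explicit Conditions for Linear Factors.** Call $w\in\mathbb R^d$ a *relation* if $w^\top q$ is almost surely constant. Let $J=\{t\ge1:T-M\le t\le T-1\}$ be the last memory window.

**PROPOSITION 1.** *Let $D=1$, and let $(P,\mu)\in\mathcal M$ be such that the affine hull of the support of $\mu$ has dimension $k$, with $1\le k\le nT-1$. The conclusions of Theorem 1 hold under either of these conditions:*

*(a) For every nonempty set $\mathcal S$ of groups, there is a relation $w$ for which $\sum_{c\in\mathcal S,\,t\in J}w_{ct}q_{ct}$ is not almost surely zero.*

*(b) $P$ is invertible, and there are a relation $w$ and a period $t\le T-3$ such that $w_t\ne0$ and all entries of $P^{T-2-t}$ are positive.*

The proof is in Appendix A.2. Condition (a) does not involve the network. It holds, for example, if there is exactly one relation up to scale and none of its coefficients is zero. Condition (b) says that, in an invertible and well connected network, any relation that involves an early period is enough.

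Condition (a) also covers the two towns of the introduction. Let $n\ge2$ and

$$q_{ct}=V_c+\beta_cW_{t-l_c},$$

where the tastes $V$ and the fashion path $W$ are specific to the item and have a joint density. Suppose that the unknown loadings $\beta_c$ are nonzero and that the unknown integer delays $l_c$ differ by at most $\min\{M,T-M-2\}$. Given $c\in\mathcal S$, take $c'\ne c$, $t=T-M$, and $t'=t-l_c+l_{c'}$. Then

$$\beta_{c'}(q_{ct}-q_{c,t-1})-\beta_c(q_{c't'}-q_{c',t'-1})=0.$$

The sum in (a) for this relation contains $V_c$ with coefficient $\beta_{c'}\ne0$. Thus influence and early adoption can be separated at rate $m^{-1/2}$, for every network.

### 2.3. Two-Stage Instrument Algorithm

Algorithm 1 requires a nonconvex search. For linear factors there is a direct alternative. Fix an integer $r\ge2$ and let $\mathcal I=\{\alpha\in\mathbb Z_{\ge0}^n:|\alpha|\le r\}$. Define the falling factorials of launch sales,

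$$(Y_1)_\alpha=\prod_cY_{c1}(Y_{c1}-1)\cdots(Y_{c1}-\alpha_c+1).$$

For $x=(v,v_0,\omega)\in\mathbb R^d\times\mathbb R\times\mathbb R^n$, define the candidate instruments

$$Z_\alpha=(Y_1)_\alpha\,\big(v^\top Y-v_0-\omega^\top\alpha\big).$$

Below, $\hat{\mathbb E}$ is the average over items.

**ALGORITHM 2. (Two-Stage Instrument)**

1. Let $\hat\Gamma$ be the matrix of the linear map $x\mapsto(\hat{\mathbb E}Z_\alpha)_{\alpha\in\mathcal I}$. Obtain $x$ by projecting a standard normal vector onto the span of the eigenvectors for the $d-k$ smallest eigenvalues of $\hat\Gamma^\top\hat\Gamma$.
2. For each group $c$, find $(\hat p_{c'c})_{c'}$ and a scalar $\lambda_c$ by least squares from

$$\hat{\mathbb E}[Z_\alpha Y_{c2}]=\sum_{c'}p_{c'c}\,\hat{\mathbb E}[Z_\alpha Y_{c'1}]+\lambda_c\,\hat{\mathbb E}[(Y_1)_\alpha Y_{c2}],\qquad\alpha\in\mathcal I. \tag{3}$$

We use three rank conditions, none of which involves $P$.

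- **(R1)** If $\ell$ is affine, $\beta\in\mathbb R^n$, and $\mathbb E[q_1^\alpha(\ell(q)+\beta^\top\alpha)]=0$ for all $\alpha\in\mathcal I$, then $\beta=0$ and $\ell(q)=0$ almost surely.
- **(R2)** For every $c$, some relation has $w_{c1}\ne0$.
- **(R3)** No nonzero relation is supported on period 1 together with a single cell of period 2.

**THEOREM 3.** *Let $(P,\mu)\in\mathcal M$, and let the affine hull $\mathcal A$ of the support of $\mu$ have known dimension $k\le nT-1$. Under (R1)–(R3), for almost every draw in step 1, $\sqrt m(\hat P-P)$ converges to a centered normal distribution.*

*Suppose further that $k\ge n+1$ and $|\mathcal I|\ge k+n+1$. For almost every $k$-dimensional $\mathcal A$ that meets the interior of the box, the conditions hold unless the moments of $\mu$ up to degree $r+1$ lie in a proper algebraic subset.*

The proof is in Appendix A.5. The smallest admissible $r$ gives $|\mathcal I|=O(n^2T)$, so all matrices have polynomial size. For 20 groups and 20 weeks, $r=3$ covers every $k$ from 21 to 399.

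## 3. Promotion Targeting with an Estimated Network

Consider a finite set of feasible promotion plans for a new item. A plan $\Phi$ sets prices $r_u^\Phi$ and shifts base demand by a known vector $a^\Phi$, leaving it nonnegative. We take this direct lift as known because historical prices may themselves depend on hidden factors. By (1), expected sales are

$$b^\Phi=\mathbb EY+(I-A^\top)^{-1}a^\Phi.$$

We use the objective of Baardman et al. (2023), with inventory $I_l$ and backorder cost $s_l$ at store $l$:

$$R(\Phi)=\sum_ur_u^\Phi b_u^\Phi-\sum_ls_l\Big(\sum_{u\text{ at store }l}b_u^\Phi-I_l\Big)^+.$$

Several items are handled by summing, with cross-item effects included in $a^\Phi$. Let $\hat R$ be the objective computed from $\hat P$ and $\hat{\mathbb E}Y$. The *loss* of a plan $\hat\Phi$ is $\max_\Phi R(\Phi)-R(\hat\Phi)$.

**COROLLARY 1.** *(a) Under Theorem 1 or Proposition 1, a maximizer of $\hat R$ has expected loss $O(m^{-1/2})$, uniformly on $\mathcal O$.*

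*(b) On all of $\mathcal M$, expected loss $O(\log\log m/\log m)$ is attainable. If $n\ge2$, then for every large $m$ there is an instance with bounded parameters and one candidate promotion on which every decision rule has worst-case expected loss $\Omega(\log\log m/\log m)$.*

The proof is in Appendix B.

## 4. Insights and Discussion

In this model, identification alone says little about whether a network can be learned. The network is identified on both sides of the threshold. Yet accuracy $\delta$ generically takes $O(\delta^{-2})$ items below the threshold, and exponentially many in a power of $1/\delta$ at it.

The results have limits. Our constants depend on $n$, $T$, and the model, and we do not bound them. In particular, the constant in Theorem 1 cannot in general be uniform over factor maps: the hard models for Theorem 2(b) use only $2T$ factors, placed in a special position. We also rely on conditionally Poisson counts, so influence within a period and markdowns that react to sales are outside the model. Finally, the estimators have not been tested on retail data, and Corollary 1 concerns statistical error rather than the cost of maximizing $\hat R$.

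## Appendix A: Proofs of Section 2

### A.1. Preliminaries

Constants $c,C>0$ may change from line to line and never depend on $m$. For a count vector, $|y|$ is the sum of its entries. Define

$$G_{P,\mu}(z)=\mathbb E\prod_uz_u^{Y_u},\qquad L_\mu(\theta)=\int e^{\theta^\top q}\,d\mu,\qquad H_P(\theta)_u=(1+\theta_u)e^{-(A\theta)_u}.$$

Conditioning backward from period $T$ shows that $\mathbb Ex^{|Y|}$ is bounded over $\mathcal M$ for each $x>0$. Hence the functions $G_{P,\mu}$ are entire and uniformly bounded on compact sets, and $\nu_{P,\mu}(y)\le C4^{-|y|}$.

We have $\prod_uH_P(\theta)_u^{Y_u}=e^{\theta^\top q}\prod_u(1+\theta_u)^{Y_u}e^{-\theta_u\Lambda_u}$. Each factor of the last product has conditional mean one, so

$$G_{P,\mu}(H_P(\theta))=L_\mu(\theta). \tag{4}$$

The quantity $(A\theta)_u$ involves only periods after that of $u$. Thus $H_P$ has an entire inverse, found by solving backward in time. Also, $H_P(0)=\mathbf 1$ and $H_P(-\mathbf 1)=0$.

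For a second network $P'$, define $\rho(\theta)$ by $H_P(\theta+\rho)=H_{P'}(\theta)$. Then

$$\rho_u=(1+\theta_u)\Big(\exp\big((A\rho)_u-(A(P'-P)\theta)_u\big)-1\Big), \tag{5}$$

$$(G_{P',\mu'}-G_{P,\mu})(H_{P'}(\theta))=L_{\mu'}(\theta)-L_\mu(\theta+\rho). \tag{6}$$

Here $A(\cdot)$ is the linear map of Section 2.1, and $A$ alone means $A(P)$. Let $S=\operatorname{diag}(\mathbf 1+\theta)$. For a real $n\times n$ matrix $\Delta$, put

$$\xi_\Delta(\theta)=\sum_{i=0}^{T-2}(SA)^iS\,A(\Delta)\,\theta,\qquad f_\Delta(q,\theta)=q^\top\xi_\Delta(\theta). \tag{7}$$

Linearizing (5) gives $\rho=-\xi_{P'-P}+O(\|P'-P\|^2)$, uniformly on compact sets. Component $u$ of $\xi_\Delta$ is $(1+\theta_u)$ times a polynomial in the variables of later periods. It is multi-affine, meaning affine in each variable separately. If $\Delta\ne0$, the components of period $T-1$ show that $\xi_\Delta$ has degree at least two.

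We also use the Leibniz formula for a polynomial $Q$:

$$Q(\partial_\theta)\big[e^{\theta^\top q}f\big]=e^{\theta^\top q}\sum_\alpha\frac{\partial^\alpha Q(q)\,\partial_\theta^\alpha f}{\alpha!}. \tag{8}$$

**LEMMA 1.** *The map $(P,\mu)\mapsto\nu_{P,\mu}\in\ell_1$ is continuous and injective on $\mathcal M$. Uniformly on $\mathcal M$, $\mathbb E\|\hat\nu-\nu_{P,\mu}\|_1^2\le C/m$.*

*Proof.* Each $\nu_{P,\mu}(y)$ is continuous, and the bound $C4^{-|y|}$ gives continuity in $\ell_1$. By Minkowski's inequality, the second moment is at most $(\sum_y\sqrt{\nu_{P,\mu}(y)/m})^2\le C/m$.

Injectivity is an instance of identification at infinity (Chamberlain 1986). With $\mathbf e_{c'}$ a unit vector,

$$\mathbb E[Y_{c2}\mid Y_1=K\mathbf e_{c'}]\in Kp_{c'c}+[\underline q,\bar q]. \tag{9}$$

Letting $K\to\infty$ determines $P$. Then (4) determines $\mu$. $\square$

**LEMMA 2.** *Let $(P,\mu)$ be stable in $\mathcal M_{k,D}$. If $k\ge2$, suppose that it is not in the closure of $\mathcal M_{k-1,D}$. Then the error bounds of Theorem 1 hold.*

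*Proof.* Write $\nu_1=\nu_{P_1,\mu_1}$. With the correct $k$, the fitted distribution is within $2\|\hat\nu-\nu_1\|_1+1/m$ of $\nu_1$. Now apply (2) and Lemma 1. If the data come from a distribution within $\eta$ of $\nu_1$, couple each item with a draw from $\nu_1$. This increases $\mathbb E\|\hat\nu-\nu_1\|_1$ by at most $\eta$.

By Lemma 1 and compactness, we can shrink $\mathcal O$ so that its distributions are a positive distance from those of $\mathcal M_{k-1,D}$. For large $m$, step 2 then selects $k$ whenever $\|\hat\nu-\nu_1\|_1\le m^{-1/4}$. By Markov's inequality this fails with probability at most $Cm^{-1/2}$, and the error never exceeds $\bar p$. $\square$

Let $I_r(\mu)$ be the space of polynomials of degree at most $r$ that vanish on the support of $\mu$.

**LEMMA 3.** *If $\mu_j\to\mu$ on the box and $\dim I_r(\mu_j)\ge\dim I_r(\mu)$, then the dimensions are eventually equal and $I_r(\mu_j)\to I_r(\mu)$ as subspaces.*

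*Proof.* These spaces are the kernels of the positive semidefinite forms $F\mapsto\int F^2d\mu_j$, which converge. The positive eigenvalues of the limit remain bounded away from zero. The dimension bound forces all other eigenvalues to be zero, and the corresponding spectral projections converge. $\square$

**LEMMA 4.** *Suppose that $(P,\mu)\in\mathcal M_{k,D}$ is not stable. Then there are $\Delta\ne0$, positive numbers $\delta_j\to0$, and base demand distributions $\mu_j,\mu_j'\to\mu$ from $\mathcal M_{k,D}$ such that*

$$\frac{L_{\mu_j}-L_{\mu_j'}}{\delta_j}\longrightarrow\dot L,\qquad \dot L(\theta)=\int e^{\theta^\top q}f_\Delta(q,\theta)\,d\mu. \tag{10}$$

*The convergence holds, with all derivatives, on a complex neighborhood of $-\mathbf 1$.*

*Proof.* Instability gives models $(P_j,\mu_j)\to(P,\mu)$ and $(P_j',\mu_j')$ in $\mathcal M_{k,D}$ with $\delta_j=\|P_j'-P_j\|>0$, whose count distributions are at $\ell_1$ distance $o(\delta_j)$. By compactness and Lemma 1, $(P_j',\mu_j')\to(P,\mu)$ as well. Along a subsequence, $(P_j'-P_j)/\delta_j\to\Delta\ne0$.

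On a fixed complex neighborhood of $-\mathbf 1$, all coordinates of $H_{P_j'}(\theta)$ have modulus at most one. There the left side of (6) is $o(\delta_j)$. Hence, uniformly,

$$L_{\mu_j'}(\theta)=L_{\mu_j}(\theta)-\delta_j\,\xi_\Delta(\theta)^\top\nabla L_\mu(\theta)+o(\delta_j).$$

Uniform convergence of holomorphic functions implies convergence of their derivatives. $\square$

The next lemma turns an identity in expectation into a pointwise identity. It uses the time ordering and the boundedness of base demand. In its statement, the coordinates are numbered $1,\dots,d$.

**LEMMA 5.** *Let $\mu$ be a compactly supported distribution on $\mathbb R^d$, and let*

$$\psi(q,\theta)=\gamma_0(\theta)+\sum_{u=1}^dq_u\gamma_u(\theta_u,\dots,\theta_d),$$

*where all $\gamma_u$ are real and multi-affine. If $\int e^{\theta^\top q}\psi\,d\mu=0$ for all real $\theta$, then $\psi(q,\cdot)\equiv0$ for $\mu$-almost every $q$.*

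*Proof.* We use induction on $d$, the case $d=0$ being trivial. Write $\theta=(\theta_1,\theta')$, $q=(q_1,q')$, and

$$\psi=\theta_1\psi_1(q_1,\theta')+\psi_0(q,\theta'),$$

where $\psi_1$ is affine in $q_1$. Let $\mathbb E_\theta$ denote expectation under the distribution proportional to $e^{\theta^\top q}\mu$.

Fix $\theta'$ and let $\theta_1\to\pm\infty$. Since $\psi_0$ is bounded on the support, $\mathbb E_\theta\psi_1=-\mathbb E_\theta\psi_0/\theta_1\to0$. Meanwhile $\mathbb E_\theta q_1$ tends to the largest or the smallest point of the support of $q_1$. Thus $\psi_1(\cdot,\theta')$ vanishes at both points, and hence between them.

It follows that $\int e^{\theta_1q_1}e^{\theta'^\top q'}\psi_0\,d\mu=0$ for every $\theta_1$. Uniqueness of Laplace transforms gives $\mathbb E[e^{\theta'^\top q'}\psi_0\mid q_1]=0$ almost surely. This holds simultaneously for all rational $\theta'$, and by continuity for all $\theta'$. For fixed $q_1$, the function $\psi_0$ has the stated form in $d-1$ variables. Apply the induction hypothesis to the conditional distribution of $q'$. $\square$

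### A.2. Proof of Proposition 1

We first derive an algebraic consequence of instability, and then show that each of (a) and (b) rules it out. The class $\mathcal M_{k-1,1}$ is defined by the closed condition $\operatorname{rank}\operatorname{Cov}(q)\le k-1$, so Lemma 2 then completes the proof.

**Step 1.** Suppose that the model is not stable, and apply Lemma 4. Let $\mathcal A$ be the affine hull of the support of $\mu$. Let $w$ be a relation, so that some $\ell(q)=w^\top q-w_0$ lies in $I_1(\mu)$. Every distribution from $\mathcal M_{k,1}$ has $\dim I_1\ge d-k=\dim I_1(\mu)$. By Lemma 3, there are $\ell_j\in I_1(\mu_j')$ with $\ell_j\to\ell$.

Fix a complement $\mathcal C$ of $I_1(\mu)$ in the space of affine functions. For large $j$, it is also a complement of $I_1(\mu_j)$. Hence $\ell_j/\delta_j$ agrees on the support of $\mu_j$ with some $g_j\in\mathcal C$. Applying $\ell_j(\partial_\theta)$ to (10) and using (8) gives

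$$\int e^{\theta^\top q}g_j\,d\mu_j\longrightarrow\ell(\partial_\theta)\dot L=\int e^{\theta^\top q}\,\partial_wf_\Delta\,d\mu,$$

where $\partial_w=w^\top\nabla_\theta$.

The $g_j$ are bounded. Otherwise, normalizing a subsequence would give a nonzero $g\in\mathcal C$ with $\int e^{\theta^\top q}g\,d\mu=0$ on an open set. This would force $g\in I_1(\mu)$, a contradiction.

Take a limit point $g$ of the $g_j$. By analyticity, $\int e^{\theta^\top q}(\partial_wf_\Delta-g(q))\,d\mu=0$ for all $\theta$. Lemma 5 applies when the cells are ordered by period, and gives $\partial_wf_\Delta=g(q)$ almost surely. Both sides are affine in $q$. Therefore

$$\partial_wf_\Delta(q,\theta)\ \text{ is constant in }\theta\text{, for every relation }w\text{ and every }q\in\mathcal A. \tag{11}$$

**Step 2.** Assume (a). Choose a nonzero column $c^*$ of $\Delta$. Differentiate (11) with respect to $\theta_{c^*T}$ and set $\theta=-\mathbf 1$. The rows of $A$ and $A(\Delta)$ for period $T$ are zero, so this variable occurs only in the final factor $\theta$ of (7). Since $S=0$ at $-\mathbf 1$, only the term $i=0$ survives. We obtain

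$$\sum_c\sum_{t\in J}\Delta_{cc^*}\,w_{ct}\,q_{ct}=0.$$

Let $B$ be the diagonal matrix with entries $\Delta_{cc^*}\mathbb 1\{t\in J\}$. Let $\mathcal V$ be the direction space of $\mathcal A$, which is the orthogonal complement of the relations. We have shown that $B\mathcal A\subseteq\mathcal V$. Taking differences gives $B\mathcal V\subseteq\mathcal V$, so $B^i\mathcal A\subseteq\mathcal V$ for all $i\ge1$.

Let $\mathcal S=\{c:\Delta_{cc^*}\ne0\}$. The coordinate projection onto $\mathcal S\times J$ is a polynomial in $B$ without constant term. It therefore maps $\mathcal A$ into $\mathcal V$, which contradicts (a).

**Step 3.** Assume (b), and fix $q$ in the support. With $\Theta_s=\operatorname{diag}(\theta_s)$, the part of $f_\Delta$ of degree $T$ in $\theta$ is

$$q_1^\top\Theta_1P\,\Theta_2P\cdots P\,\Theta_{T-1}\Delta\,\theta_T.$$

By (11), its derivative along $w$ is zero. In that derivative, set $\theta_t=0$ and $\theta_s=\mathbf 1$ for $s<t$. This leaves

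$$q_1^\top P^{t-1}\operatorname{diag}(w_t)\,P\,x=0,\qquad x=\Theta_{t+1}P\cdots P\,\Theta_{T-1}\Delta\,\theta_T.$$

The vector $x$ contains $T-2-t$ factors $P$. Every group $c$ has a walk of that length, along positive entries of $P$, to a group whose row of $\Delta$ is nonzero. Choosing $\theta_{t+1},\dots,\theta_T$ as suitable unit vectors makes $x$ a nonzero multiple of $\mathbf e_c$.

Since $P$ is invertible, it follows that $q_1^\top P^{t-1}\operatorname{diag}(w_t)=0$. But $q_1^\top P^{t-1}$ is entrywise positive, because $q_1$ is positive and $P$ is nonnegative with no zero column. So $w_t=0$, a contradiction. $\square$

### A.3. Proof of Theorem 1

If $D=1$, then for almost every linear part of $\phi$, the image has dimension $k$ and has a normal vector $w$ with no zero coordinate. For almost every intercept, the finitely many sums in Proposition 1(a) are nonzero at $q=\phi(0)\in\mathcal A$. Thus that proposition applies.

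Now let $D\ge2$. We specify the generic maps, describe their normal spaces, and then rule out instability. Call $x\in\mathbb R^k$ *regular* if the Jacobian $\phi'(x)$ has rank $k$. Call $w$ *normal at $x$* if $w^\top\phi'(x)=0$. Let $f_\Delta^*$ be the homogeneous part of $f_\Delta$ of highest degree in $\theta$.

**Step 1.** We claim that almost every $\phi$ has the following properties.

- **(G1)** For every $r$, the map $F\mapsto F\circ\phi$ on polynomials of degree at most $r$ has the largest rank possible for maps $\mathbb R^k\to\mathbb R^d$ of degree at most $D$.
- **(G2)** The origin is regular, and for some $w^0$ normal at the origin, the Hessian of $w^{0\top}\phi$ is nonsingular there.
- **(G3)** For every $\Delta\ne0$, there are a regular $x$ and a $w$ normal at $x$ with $f_\Delta^*(\phi(x),w)\ne0$.

Property (G1) excludes countably many proper algebraic sets. For (G2), fix a linear part of rank $k$. It has a nonzero normal $w^0$ because $k<d$, and almost every quadratic part gives a nonsingular Hessian.

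For (G3), fix all coefficients except $\phi(0)$, subject to (G2). By the implicit function theorem, each $w$ in an open neighborhood $\mathcal W$ of $w^0$ is normal at a regular point $x(w)$. This point does not depend on $\phi(0)$.

For $2\le s\le T$, consider the fields $\xi_\Delta$ of degree at most $s$. Their parts of degree $s$ form a vector space, with a basis $\zeta^1,\dots,\zeta^N$. For $\zeta$ in this space, every monomial of $\zeta_u$ contains $\theta_u$ and otherwise only variables of later periods. Different components therefore share no monomial, and the polynomials $\mathbf 1^\top\zeta^i$ are linearly independent.

Choose $w^1,\dots,w^N\in\mathcal W$ with $\det[\mathbf 1^\top\zeta^i(w^j)]\ne0$. Then

$$\det\big[\phi(x(w^j))^\top\zeta^i(w^j)\big]$$

is a polynomial in $\phi(0)$. It is nonzero when $\phi(0)$ is a large multiple of $\mathbf 1$, and hence for almost every $\phi(0)$. If these determinants are nonzero for all $s$, then (G3) holds. The set of maps that violate (G2) or (G3) is semialgebraic, hence measurable, and Fubini's theorem proves the claim.

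**Step 2.** Relabel the coordinates so that $\phi_1,\dots,\phi_k$ have independent differentials at the origin. They are then algebraically independent. For each $u>k$, the $k+1$ polynomials $\phi_1,\dots,\phi_k,\phi_u$ in $k$ variables are algebraically dependent.

Choose a nonzero polynomial $F_u(q_1,\dots,q_k,q_u)$ with $F_u\circ\phi=0$ and of least degree in $q_u$. That degree is positive, and minimality gives $(\partial_uF_u)\circ\phi\not\equiv0$. For a dense set of regular $x$, the $d-k$ gradients $\nabla F_u(\phi(x))$ are therefore independent. They are normal at $x$, so they span the normal space.

**Step 3.** Suppose that the model is not stable, and apply Lemma 4. Since the support of $U$ has an interior point, $I_r(\mu)$ is exactly the kernel of the map in (G1). Hence no distribution from $\mathcal M_{k,D}$ has a smaller $\dim I_r$, and Lemma 3 applies for every $r$.

Take any polynomial $F$ with $F\circ\phi=0$, and let $r$ bound its degree. Choose $F_j\in I_r(\mu_j)$ and $F_j'\in I_r(\mu_j')$ that converge to $F$. Let $s\ge2$ be the degree of $\xi_\Delta$, and put

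$$g(q)=f_\Delta^*(q,\nabla F(q)),\qquad Q_j=F_jF_j'F^{s-2}g.$$

The polynomial $Q_j$ vanishes on both supports, so $Q_j(\partial_\theta)$ annihilates $L_{\mu_j}-L_{\mu_j'}$. By (10), $Q(\partial_\theta)\dot L=0$ near $-\mathbf 1$, where $Q=F^sg$.

On the support of $\mu$, we have $\partial^\alpha Q=0$ for $|\alpha|<s$ and $\partial^\alpha Q=s!\,g\,(\nabla F)^\alpha$ for $|\alpha|=s$. Also, $\partial_\theta^\alpha f_\Delta=0$ for $|\alpha|>s$. Formula (8) at $\theta=-\mathbf 1$ gives

$$0=s!\int e^{-\mathbf 1^\top q}g(q)^2\,d\mu.$$

Thus $g\circ\phi$ vanishes on the support of $U$, and therefore everywhere. Apply this to all linear combinations of the $F_u$. By Step 2, $f_\Delta^*(\phi(x),w)=0$ for a dense set of regular $x$ and all $w$ normal at $x$. Normal spaces vary continuously at regular points, so this holds at every regular $x$. That contradicts (G3), so the model is stable.

**Step 4.** On $\mathcal M_{k-1,D}$, the form $F\mapsto\int F^2$ on polynomials of degree at most $r$ has rank at most $\binom{rD+k-1}{k-1}$. This bound passes to the closure. At $\mu$ the rank is at least $\binom{r+k}{k}$, by the algebraic independence in Step 2. The second number is larger for large $r$, so Lemma 2 applies. $\square$

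### A.4. Proof of Theorem 2

Both lower bounds use the same two-point argument. Suppose that two networks are at distance $\delta$ and their count distributions are at $\ell_1$ distance $O(m^{-2})$. The two samples of size $m$ are then at total variation distance $o(1)$. For large $m$, every estimator has expected error at least $\delta/4$ under one of the models.

**Step 1: part (a).** Choose $(P,\mu)\in\mathcal O$ with $P$ in the interior and with $\mu$ having a density on the box that lies between two positive constants. Such models are dense. Let $K=\lceil2\log_2m\rceil$, and take $P'$ with $\|P'-P\|=\delta$.

We use the $L^1$ Markov inequality of Hille et al. (1937). On a fixed interval there is a constant $C_0\ge1$ such that $\int|g'|\le C_0K^2\int|g|$ for all polynomials of degree at most $K$. Applying it in each coordinate gives

$$\int|\partial^\alpha g|\,d\mu\le C(C_0K^2)^{|\alpha|}\int|g|\,d\mu,\qquad\deg g\le K.$$

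Let $R=2C_0K^2$ and consider complex $\theta$ with $\|\theta\|_\infty\le R$. In (5), $\rho$ is zero in period $T$. If $\delta R^T$ is a sufficiently small constant, backward induction gives $|\rho_{ct}|\le C\delta R^{T-t+1}$. Write

$$e^{q^\top\rho(\theta)}-1=\sum_{\alpha\ne0}a_\alpha(q)\theta^\alpha.$$

Cauchy's estimate gives $|a_\alpha(q)|\le C\delta R^{T-|\alpha|}$ on the box. Hence the real linear functional

$$\mathcal Tg=\int\sum_{\alpha\ne0}a_\alpha\,\partial^\alpha g\,d\mu$$

satisfies $|\mathcal Tg|\le C\delta R^T\int|g|\,d\mu$ on polynomials of degree at most $K$.

By the Hahn–Banach theorem, $\mathcal Tg=\int gh\,d\mu$ for some $h$ with $|h|\le C\delta R^T$. Also $\int h\,d\mu=\mathcal T1=0$. Take $\delta=cK^{-2T}$ with $c$ small. Then $\mu'=(1+h)\mu$ is a probability distribution, and $(P',\mu')\in\mathcal O$.

By (8), the functions $L_{\mu'}(\theta)$ and $L_\mu(\theta+\rho(\theta))$ have the same derivatives at zero up to order $K$. By (6), the difference $G_{P',\mu'}-G_{P,\mu}$ vanishes to order $K+1$ at $\mathbf 1$. It is uniformly bounded on $\|z-\mathbf 1\|_\infty\le6$. The Schwarz lemma, applied on complex lines, bounds it by $C2^{-K}$ on $\|z-\mathbf 1\|_\infty\le3$. Cauchy's estimate on the torus $|z_u|=2$ now gives

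$$|\nu_{P',\mu'}(y)-\nu_{P,\mu}(y)|\le C2^{-K}2^{-|y|}.$$

Summing over $y$ gives distance $O(m^{-2})$, which proves (a).

**Step 2: upper bound in (b).** Let $K=\lfloor\log m/(4\log\log m)\rfloor$. For large $m$,

$$\mathbb P(Y_1=K\mathbf e_{c'})\ge e^{-n\bar q}\,\underline q^K/K!\ge m^{-1/2}.$$

Except with probability $O(m^{-1/2})$, at least $\sqrt m/2$ items have this launch pattern. Average $Y_{c2}/K$ over those items and clip the result to $[0,\bar p]$. Before clipping, the bias is at most $\bar q/K$ by (9), and the variance is $O(m^{-1/2})$. The expected error is therefore $O(1/K)$. This step holds for every $n$.

**Step 3: two Gaussian laws.** For the lower bound in (b), let

$$K=\Big\lceil\frac{3\log m}{\log\log m}\Big\rceil,\qquad\sigma^2=\frac\kappa K,\qquad\delta=\frac{\sigma^2}{2M},\qquad q^\circ=\frac{\underline q+\bar q}2,$$

where $\kappa\le1$ is a constant chosen below. Let $B$ be the $T\times T$ matrix with $B_{st}=\mathbb 1\{1\le t-s\le M\}$. Its operator norm is at most $M$.

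Let $V,W\in\mathbb R^T$ be jointly Gaussian and centered, each with covariance $\sigma^2I$. Put $x_t=q^\circ e^{V_t}$ and $y_t=q^\circ+W_t$. Let $\gamma_0$ be the law of $(x,y)$ when $\operatorname{Cov}(V,W)=\delta B$, and let $\gamma_1$ be its law when $V$ and $W$ are independent. In both cases the joint covariance has eigenvalues in $[\sigma^2/2,3\sigma^2/2]$.

Tilting by $e^{\alpha^\top V}$ shifts $W$ by $\operatorname{Cov}(W,V)\alpha$. So for every polynomial $g$ and every multi-index $\alpha$,

$$\int x^\alpha g(y)\,d\gamma_0=\int x^\alpha g(y+\delta B^\top\alpha)\,d\gamma_1. \tag{12}$$

**Step 4: moving the laws into the box.** We claim that, for small $\kappa$, each $\gamma_i$ has the same moments up to degree $2K$ as some distribution $\tilde\gamma_i$ on $\mathcal B=[\underline q,\bar q]^{2T}$.

The moment vectors of distributions on $\mathcal B$ form a compact convex set. If the claim fails, separation gives a polynomial $g$ of degree at most $2K$ with $g\ge0$ on $\mathcal B$, $\max_{\mathcal B}g=1$, and $\int g\,d\gamma_i<0$.

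For polynomials of this degree, the sum of the absolute coefficients and the $L^1$ and supremum norms on any fixed cube agree up to factors $C^K$. This follows by expanding in Legendre polynomials. Hence $|g(x,y)|\le C^Ke^{2K\|(V,W)\|_\infty}$. Since $K\sigma^2\le1$, we get $\int g^2d\gamma_i\le C^K$. Gaussian tail bounds and the Cauchy–Schwarz inequality give a constant $c_1>0$ with

$$\int_{\mathcal B^c}|g|\,d\gamma_i\le C^Ke^{-c_1/\sigma^2}.$$

On a sufficiently small fixed cube around $q^\circ\mathbf 1$, the density of $\gamma_i$ is at least $ce^{-c_1/(2\sigma^2)}$. The Lebesgue integral of $g$ over that cube is at least $C^{-K}$. None of these constants depends on $\kappa$. Therefore

$$\int g\,d\gamma_i\ge C^{-K}e^{-c_1K/(2\kappa)}-C^Ke^{-c_1K/\kappa}.$$

The right side is positive for small $\kappa$, a contradiction.

**Step 5: the two models.** In model $i\in\{0,1\}$, set $p_{12}=i\delta$ and all other entries of $P$ to zero. Draw the base demands $(x,y)$ of groups 1 and 2 from the distribution proportional to $e^{\mathbf 1^\top x}\tilde\gamma_i$. Give all other groups the constant base demand $q^\circ$.

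Let $X$ be the count vector of group 1, and let $\lambda=y+i\delta B^\top X$ be the vector of conditional means of group 2. Up to a normalizing constant that depends only on $i$,

$$\mathbb E_i[\mathbb 1\{X=\alpha\}g(\lambda)]\ \propto\ \frac1{\alpha!}\int x^\alpha g(y+i\delta B^\top\alpha)\,d\tilde\gamma_i.$$

By (12) and Step 4, these integrals agree across the models when $|\alpha|\le K$ and $\deg g\le K$. So the models give the same distribution of $X$ conditional on $|X|\le K$. Given any such value of $X$, they give the same moments of $\lambda$ up to degree $K$, and $0\le\lambda_t\le\bar q+1$.

Expand the Poisson probabilities of group 2 in powers of $\lambda$. The terms of degree at most $K$ have equal expectations. The absolute values of the remaining terms, summed over all outcomes, total at most

$$\sum_{s>K}\frac{(2T(\bar q+1))^s}{s!}\le\frac{C^K}{K!}.$$

Also $\mathbb P_i(|X|>K)\le(T\bar q)^K/K!$. The two count distributions are therefore at distance at most $C^K/K!=O(m^{-2})$. Since $\delta=\kappa/(2MK)$, part (b) follows. $\square$

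### A.5. Proof of Theorem 3

We verify both stages with population moments, then treat sampling error and genericity. Let $\varepsilon=Y-\Lambda$. We use the Poisson identity

$$\mathbb E[(Y_1)_\alpha h(Y_1)\mid q]=q_1^\alpha\,\mathbb E[h(Y_1+\alpha)\mid q].$$

**Step 1.** Put $w=(I-A)^{-1}v$, so that $v^\top Y=w^\top(q+\varepsilon)$. The noise after period 1 has mean zero given $(q,Y_1)$. Hence

$$\mathbb E[Z_\alpha\mid q]=q_1^\alpha\big(w^\top q-v_0+(w_1-\omega)^\top\alpha\big).$$

By (R1), $x$ lies in the kernel of the population matrix $\Gamma$ exactly when $w^\top q=v_0$ almost surely and $\omega=w_1$. The kernel thus has dimension $d-k$. For $x$ in the kernel,

$$Z_\alpha=(Y_1)_\alpha(w^\top\varepsilon-w_1^\top\alpha),\qquad\mathbb E[Z_\alpha\mid q]=0.$$

By (R2), almost every such $x$ has $w_{c1}\ne0$ for all $c$.

**Step 2.** Multiply $Y_{c2}=q_{c2}+\sum_{c'}p_{c'c}Y_{c'1}+\varepsilon_{c2}$ by $Z_\alpha$ and take expectations. The first term contributes zero, and the last contributes $w_{c2}\mathbb E[(Y_1)_\alpha Y_{c2}]$. So the population version of (3) holds with $\lambda_c=w_{c2}$. Its regressors are

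$$\mathbb E[Z_\alpha Y_{c'1}]=w_{c'1}\mathbb E[q_1^\alpha q_{c'1}],$$

$$\mathbb E[(Y_1)_\alpha Y_{c2}]=\mathbb E\Big[q_1^\alpha\Big(q_{c2}+\sum_{c'}p_{c'c}(q_{c'1}+\alpha_{c'})\Big)\Big].$$

By (R1), a linear dependence among these $n+1$ vectors gives a relation supported on period 1 and the cell $(c,2)$. By (R3), that relation is zero. The coefficient of the last vector is therefore zero, and so are the others, because $w_{c'1}\ne0$. Thus the population system has full column rank.

**Step 3.** The spectral projection in step 1 is a smooth function of $\hat\Gamma$ near $\Gamma$. Least squares is smooth at full column rank. So $\hat P$ is a smooth function of finitely many sample moments and equals $P$ at their population values. All moments of $Y$ are finite. The central limit theorem and the delta method give asymptotic normality.

**Step 4.** Let $n+1\le k\le d-1$. Almost every $\mathcal A$ has a normal vector with no zero coordinate and projects onto every set of $n+1$ coordinates. This gives (R2) and (R3). It also lets us use $(q_1,y)$, with $y\in\mathbb R^{k-n}$, as affine coordinates on $\mathcal A$.

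Condition (R1) asks that $k+n+1$ vectors in $\mathbb R^{\mathcal I}$ be independent. Their entries are linear in the moments of $\mu$ up to degree $r+1$. It therefore suffices to find one distribution on $\mathcal A$ for which they are independent.

Take a point $(q_1^\circ,y^\circ)$ of $\mathcal A$ in the interior of the box, and let $q_1$ be uniform on a small cube centered at $q_1^\circ$. A dependence among the $2n+1$ vectors that do not involve $y$ means that

$$\mathbb E[g(q_1)\ell(q_1)]+\sum_c\beta_c\mathbb E[q_{c1}\partial_cg(q_1)]=0$$

for all $g$ of degree at most $r$. Taking $g=1$ gives $\mathbb E\ell=0$. Taking $g=(q_{c1}-q_{c1}^\circ)^2$ then gives $\beta_c=0$, by symmetry. Taking $g=\ell$ gives $\ell=0$.

Finally, set $y=y^\circ+\kappa h(q_1)$ with $\kappa>0$ small and $h$ polynomial of degree at most $r$. The moment matrix of $q_1$ is nonsingular, so the vectors $(\mathbb E[q_1^\alpha h_i(q_1)])_\alpha$ can be prescribed freely. Since $|\mathcal I|\ge k+n+1$, they can be chosen to complete an independent family. $\square$

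## Appendix B: Proofs of Section 3

### B.1. Proof of Corollary 1

The matrix $A$ is nilpotent, so $(I-A^\top)^{-1}$ is polynomial in $P$. Hence $R(\Phi)$ is Lipschitz in $(P,\mathbb EY)$, uniformly over the finite set of plans. The loss of a maximizer of $\hat R$ is at most $2\max_\Phi|\hat R(\Phi)-R(\Phi)|$, and $\hat{\mathbb E}Y$ has expected error $O(m^{-1/2})$. The two upper bounds follow by using Algorithm 1 and the estimator in Step 2 of Appendix A.4, respectively.

For the lower bound, take the two models in Step 5 of Appendix A.4. Set the regular price to 1 and the backorder costs to zero. The candidate promotion halves the price for group 1 in period 1 and raises its base demand by $a$. With $M'=\min\{M,T-1\}$, the gain from the promotion in model $i$ is

$$-\tfrac12\mathbb E_iY_{11}+a\big(\tfrac12+i\delta M'\big).$$

The count distributions are at distance $O(m^{-2})$ and have bounded second moments. By the Cauchy–Schwarz inequality, the two means of $Y_{11}$ differ by $O(1/m)$.

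Choose $a=\mathbb E_0Y_{11}/(1+\delta M')$, which lies in $[\underline q/2,\bar q]$. The gain is then $-a\delta M'/2$ in model 0 and $a\delta M'/2+O(1/m)$ in model 1. Every rule makes the wrong decision with probability at least $1/2-o(1)$ in one of the two models. Its expected loss there is $\Omega(\delta)=\Omega(\log\log m/\log m)$. $\square$
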